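\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\wQ}{\widehat{Q}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Multiscale Stepsize Framework for Gradient Methods beyond the Kurdyka-{\L}ojasiewicz Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Descent frameworks based on the Kurdyka-{\L}ojasiewicz (KL) property give the gradient method only a polynomial rate when the KL exponent exceeds $1/2$. We show that in fixed dimension the stepsizes alone can remove this barrier. For every smooth convex function on $\R^n$, gradient descent with a deterministic adaptive stepsize rule finds a gradient of norm at most $\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps. The rule uses no momentum, line search or function values, and no growth condition is assumed. We prove that this order is optimal among deterministic stepsize rules with bounded iterates. We also construct a single random sequence of step lengths, independent of the function and of the dimension, with which normalized gradient descent almost surely attains the best-iterate rate $\exp(-k^{c_n})$, where $c_n>0$ depends only on $n$. The $O(\log^n(1/\varepsilon))$ bound extends to a class of nonconvex functions with curved valleys, and to a relaxed proximal gradient method for convex composite problems.
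\end{abstract}

\medskip
\noindent
{\bf AMS:} 90C25; 90C26; 90C60; 65K05

\section{Introduction}\label{sec1}

Let $\Phi\!:\R^n\to\R$ be continuously differentiable. We study how fast $\Phi$ can be minimized by the iteration
\begin{equation}\label{iter}
 x^{k+1}=x^k-\alpha_k\,d(x^k),
\end{equation}
in which $d$ is the gradient of $\Phi$, or an approximation of it, and only the scalars $\alpha_k$ are at our disposal. We work under the following conditions on a set $\Omega\subset\R^n$:
\begin{description}
\item[G1.] $\|\nabla\Phi(x)-\nabla\Phi(z)\|\le L\|x-z\|$ for all $x,z\in\Omega$;
\item[G2.] $\langle\nabla\Phi(x),z-x\rangle\le\kappa\|\nabla\Phi(x)\|\|z-x\|^2$ for all $x,z\in\Omega$ with $\Phi(z)\le\Phi(x)$;
\item[G3.] $\|d(x)-\nabla\Phi(x)\|\le\delta\|\nabla\Phi(x)\|$ for all $x\in\Omega$.
\end{description}
Here $L>0$, $\kappa\ge0$ and $\delta\in[0,1)$. Gradient descent is the case $\delta=0$. Condition G2 bounds the curvature of the sublevel sets from one side. It holds with $\kappa=0$ for convex and quasiconvex functions, and Remark \ref{rem-G2} gives nonconvex examples.

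\subsection{Main Motivations}\label{sec1.1}

Qian and Pan \cite{QianPan} extended the descent framework of Attouch et al. \cite{Attouch09,Attouch13} to sequences with
\begin{equation}\label{H1}
 \Phi(x^{k+1})+a\|x^{k+1}-x^k\|^{p+1}\le\Phi(x^k)
\end{equation}
and a matching relative error condition. For a KL function of exponent $\theta$, their rate is superlinear if $\theta<\frac{p}{p+1}$, linear if $\theta=\frac{p}{p+1}$, and polynomial otherwise. The last case is a real limitation of the framework. For $\Phi(x)=|x|^{1/(1-\theta)}$ with $\theta>\frac{p}{p+1}$, inequality \eqref{H1} confines each step to $O(|x^k|^{\beta})$ for some $\beta>1$.

Their work began from an experiment in which a proximal gradient method with variable stepsizes converged much faster than the theory for $p=1$ predicts. Their analysis enlarges the range of fast convergence by raising $p$, which calls for higher-order models. The experiment suggests a different question: \emph{how far beyond the KL rates can the choice of stepsizes take a gradient method?}

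The known answers are of two kinds. The first kind is independent of the dimension and improves a polynomial exponent. Grimmer \cite{Grimmer24} showed that occasional long steps help, and Altschuler and Parrilo \cite{AltPar} lowered the dependence on the condition number $\varrho$ to about $\varrho^{0.79}$. No dimension-free method can beat a polynomial rate on all smooth convex functions \cite{NY83}.

The second kind gives much larger gains on special classes. Geometrically decreasing step lengths give linear convergence at a rate governed by the angle between the negative gradient and the direction to the solution \cite{Shor85,Goffin77}. On quadratics, cyclic steepest descent can converge doubly exponentially \cite{Gu26}, while the Barzilai-Borwein method can fail to be superlinear on an open set of instances \cite{LJH26}. Kelner et al. \cite{Kelner22} interleaved long and short steps recursively, and obtained a polylogarithmic dependence on $\varrho$ for sums of well-conditioned functions acting on orthogonal subspaces. Davis et al. \cite{DDJ24} interleaved short steps and Polyak steps, and obtained a local, nearly linear rate under fourth-order growth and a constant rank condition; see also \cite{DD26}. These last works are the closest to ours, and the idea of preparing a long step by many short ones is theirs. Their proofs rely on a splitting of the space into fast and slow directions, which a general convex function does not have. We know of no earlier polylogarithmic bound for \eqref{iter} on all smooth convex functions, even in the plane.

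\subsection{Our Contributions}\label{sec1.2}

\begin{itemize}
\item A deterministic stepsize rule finds an iterate with $\|\nabla\Phi(x^k)\|\le\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps, for smooth convex functions and more generally under G1-G3 with small $\delta$ (Theorem \ref{thm-adaptive}). For convex KL functions the exponent $\theta$ then affects only the constant. For strongly convex functions the factor $\varrho$ in the classical bound is replaced by $\log^{n-1}(2\varrho)$ (Corollary \ref{cor-KL}).

\item The order $\log^n(1/\varepsilon)$ cannot be improved by any deterministic stepsize rule whose iterates stay in a fixed ball (Theorem \ref{thm-lower}). This determines the complexity of gradient descent with bounded iterates in every fixed dimension. For $n\ge2$ it also separates gradient descent from cutting-plane methods, which need $O(\log(1/\varepsilon))$ gradients \cite{NY83}.

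\item A polylogarithmic bound does not require adaptive step lengths. One random sequence of lengths, drawn before the function is seen, gives the rate $\exp(-k^{c_n})$ on every smooth quasiconvex function that has a minimizer (Theorem \ref{thm-universal}).

\item For convex composite problems, a proximal gradient method with a variable relaxation parameter reaches accuracy $\varepsilon$ in $O(\log^n(1/\varepsilon))$ steps (Theorem \ref{thm-PG}).
\end{itemize}
These are results for fixed $n$. The constants grow very quickly with $n$, and we make no claim of practical efficiency.

\section{Preliminaries}\label{sec2}

We write $\Bl(x,r)$ for a closed ball. Put $u(x):=d(x)/\|d(x)\|$, with $u(x):=0$ if $d(x)=0$. We describe \eqref{iter} by its step lengths $h_k>0$:
\[
 x^{k+1}=x^k-h_ku^k,\qquad u^k:=u(x^k).
\]
A \emph{run} is a finite sequence of consecutive iterates. Its \emph{length} is $\sum_kh_k$, its \emph{energy} is $\sum_kh_k^2$, and its \emph{diameter} is that of the set of its iterates. For a subspace $V\subset\R^n$, its \emph{transversal length} is
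\[
 \tau_V:=\sum_kh_k\dist(u^k,V).
\]
Two subruns are \emph{disjoint} if they share no step. We will use the inequality $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|b\|$ for nonzero vectors. With G3 it shows that $u(x)$ lies within $2\delta$ of the normalized gradient.

\begin{remark}\label{rem-G2}
Let $\Phi=\varphi\circ\Psi$, where $\varphi$ is differentiable and quasiconvex. Suppose that on a convex set $\Omega$ the Jacobian $\Psi'$ is $L_\Psi$-Lipschitz and $\|\Psi'(x)^{\top}v\|\ge\sigma\|v\|$ for all $v$, with $\sigma>0$. If $\Phi(z)\le\Phi(x)$, then $\langle\nabla\varphi(\Psi(x)),\Psi(z)-\Psi(x)\rangle\le0$. Taylor's formula for $\Psi$ then gives G2 with $\kappa=L_\Psi/(2\sigma)$. Thus G2 holds on bounded sets for curved valleys of any order of flatness, such as $(x_2-x_1^2)^2+x_1^{2m}$.
\end{remark}

Fix an accuracy $\varepsilon>0$ and an integer $\ell\ge1$. A point is \emph{$\varepsilon$-stationary} if $\|\nabla\Phi\|\le\varepsilon$ there.

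\begin{definition}\label{def-adm}
A triple $(x,s,Q)$ with $s>0$ and $Q\ge1$ is admissible if
\[
 \Bl(x,Qs)\subset\Omega,\qquad16Q^2(\delta+\kappa Qs)\le1,\qquad8LQs\le2^{\ell}\varepsilon.
\]
\end{definition}
If $(x,s,Q)$ is admissible, then so is every $(x',s',Q')$ with $s'\le s$, $Q'\le Q$ and $\Bl(x',Q's')\subset\Bl(x,Qs)$. The first lemma is the usual Fej\'er estimate, with the errors allowed by G2 and G3.

\begin{lemma}\label{lem-fejer}
Let $(x,s,Q)$ be admissible, and consider a run from $x$ of length at most $Qs$ and energy at most $2s^2$. There are weights $\omega_k\ge0$ with $\sum_k\omega_k\le3s^2$ such that
\begin{equation}\label{fejer}
 \|x^{k+1}-z\|^2+2h_k|\langle u^k,x^k-z\rangle|\le\|x^k-z\|^2+\omega_k
\end{equation}
for all $z\in\Bl(x,Qs)$ with $\Phi(z)\le\Phi(x^k)$. If $\Phi$ is quasiconvex and $d=\nabla\Phi$, then \eqref{fejer} holds with $\omega_k=h_k^2$ for every run and every $z$ with $\Phi(z)\le\Phi(x^k)$.
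\end{lemma}
\begin{proof}
Put $D:=2Qs$ and $a_k:=\langle u^k,x^k-z\rangle$. By G2 and G3, $a_k\ge-(2\delta D+\kappa D^2)$, and hence $|a_k|\le a_k+2(2\delta D+\kappa D^2)$. Since $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2h_ka_k+h_k^2$, inequality \eqref{fejer} holds with $\omega_k:=h_k^2+4(2\delta D+\kappa D^2)h_k$. These weights sum to at most $2s^2+16Q^2(\delta+\kappa Qs)s^2\le3s^2$. In the quasiconvex case with $d=\nabla\Phi$, we have $a_k\ge0$.
\end{proof}

A finite sequence $y^0,y^1,\ldots$ is \emph{self-contracted} if $\|y^b-y^c\|\le\|y^a-y^c\|$ whenever $a\le b\le c$. We need the following theorem of Daniilidis et al. \cite{DDDL15}, which extends work of Manselli and Pucci \cite{MP91}.

\begin{lemma}\label{lem-sc}
(see \cite{DDDL15}) There is a constant $C_*$, depending only on $n$, such that every self-contracted sequence in $\R^n$ of diameter $D$ satisfies $\sum_i\|y^{i+1}-y^i\|\le C_*D$.
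\end{lemma}

Our runs are neither monotone nor self-contracted. The next lemma shows that the number of their large moves is still controlled.

\begin{lemma}\label{lem-var}
There is a constant $C_0\ge1$, depending only on $n$, with the following property. Consider a run of diameter at most $D$, with weights $\omega_k\ge0$ of sum at most $W$. Suppose that \eqref{fejer} holds whenever $z$ is an iterate of the run with $\Phi(z)\le\Phi(x^k)$. Then, for every $t>0$, the largest number $M(t)$ of disjoint subruns of diameter at least $t$ satisfies
\[
 M(t)\le C_0\big(W/t^2+(D/t)^{3/2}\big).
\]
\end{lemma}
\begin{proof}
We first show that if $a\le b\le c$ and $w:=\sum_{k=a}^{c-1}\omega_k$, then
\begin{equation}\label{almost-sc}
 \|x^b-x^c\|\le\|x^a-x^c\|+3\sqrt w.
\end{equation}
Let $Z$ be the set of iterates of the run whose value is at most $\min_{a\le k\le b}\Phi(x^k)$. For every $k$,
\[
 \dist(x^{k+1},Z)^2\le\dist(x^k,Z)^2+\omega_k.
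\]
This is \eqref{fejer} with $z=x^k$ if $x^k\in Z$, and with $z$ a nearest point of $Z$ otherwise. One of $x^a,\ldots,x^b$ lies in $Z$, so some $z\in Z$ satisfies $\|x^c-z\|\le\sqrt w$. Summing \eqref{fejer} over $a\le k<b$ for this $z$ gives $\|x^b-z\|\le\|x^a-z\|+\sqrt w$. The triangle inequality yields \eqref{almost-sc}.

Fix an integer $\rho>\max\{C_*,1\}$, and put $r:=\rho^2$ and $q:=\rho^3$. Consider the tuples $(y^1,\ldots,y^{2q})$ with $y^1=0$, diameter at most $r$, and $\|y^{2i}-y^{2i-1}\|\ge1$ for all $i$. They form a compact set. Since $q>C_*r$, none of them is self-contracted. Hence there is $\eta>0$ such that each of them satisfies
\[
 \max_{a\le b\le c}\big(\|y^b-y^c\|-\|y^a-y^c\|\big)\ge\eta.
\]
By scaling and \eqref{almost-sc}, a subrun that contains $q$ disjoint subruns of diameter at least $t$ must have diameter at least $rt$ or total weight at least $(\eta t/3)^2$.

Now split $M(t)$ such subruns into consecutive groups of $q$. We obtain
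\[
 M(t)\le q\big(M(rt)+9W/(\eta t)^2+1\big).
\]
We may assume $t\le D$. Let $I$ be the least integer with $r^It>D$, so that $M(r^It)=0$. Iterating, and using $q/r^2\le1/2$ and $q=r^{3/2}$, gives
\[
 M(t)\le\sum_{i=0}^{I-1}q^{i+1}\Big(\frac{9W}{\eta^2t^2r^{2i}}+1\Big)\le\frac{18qW}{\eta^2t^2}+2q\Big(\frac Dt\Big)^{3/2}.
\]
This proves the lemma.
\end{proof}

We fix the following constants, which depend only on $n$:
\begin{equation}\label{const}
 A:=\sqrt{48C_0},\qquad B:=2nA,\qquad\text{an integer }C_1>\max\big\{(120B^2)^2,\,(16C_0)^4(2n)^6\big\}.
\end{equation}
Note that $B>10$.

\section{Convergence Analysis}\label{sec3}

In a narrow valley the gradients stay close to a proper subspace, and the iterates barely move along the valley. We construct, by induction on $j$, groups of steps that cannot be trapped in this way by any subspace of dimension $j$.

\subsection{Blocks and Cascades}\label{sec3.1}

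\begin{definition}\label{def-block}
A block of size $Q\in\{1,2,\ldots\}$ is a rule $\mathcal G$ which, when called at a point $x$ with a scale $s>0$, produces a run from $x$ of energy at most $s^2$ and length in $[s/Q,Qs]$. The rule may make finitely many random choices, each among finitely many options, independently in different calls. A call succeeds if its run has diameter at least $As$ or contains an $\varepsilon$-stationary point. The block has rank $j$ if
\begin{equation}\label{rank}
 \mathbb E\big[\mathbf 1_{\rm success}+Q\tau_V/s\big]\ge1/2
\end{equation}
for every admissible $(x,s,Q)$ and every subspace $V$ with $\dim V\le j$.
\end{definition}

A single step of length $s$ is a block of rank $0$, for every size $Q$.

\begin{definition}\label{def-cascade}
Let $\mathcal G$ be a block of size $Q$. Put $N:=C_1Q^6$ and $\wQ:=2\sqrt NQ$. The cascade over $\mathcal G$ at scale $s$ consists of the stages $i=0,1,\ldots,\ell$. With $s_i:=2^{-i}s$, stage $i$ consists of $N$ consecutive calls of $\mathcal G$ at scale $s_i/\sqrt N$.
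\end{definition}

Stage $i$ has energy at most $s_i^2$ and length at most $\sqrt NQs_i$. Hence the stages $i,\ldots,\ell$ together have energy at most $\frac43s_i^2$ and length at most $\wQ s_i$. The following lemma is the core of the analysis.

\begin{lemma}\label{lem-key}
Let $1\le j\le n$, let $\mathcal G$ be a block of size $Q$ and rank $j-1$, and let $\dim V\le j$. Run the cascade over $\mathcal G$ from $x$ at scale $s$, where $(x,s,\wQ)$ is admissible. With probability at least $1-\ell e^{-3Q^2}$, and with certainty if $\mathcal G$ is deterministic, one of the following holds:
\begin{description}
\item[(a)] some iterate is $\varepsilon$-stationary;
\item[(b)] stage $0$ has diameter at least $Bs$;
\item[(c)] some stage $i$ has $\tau_V\ge s_i/\sqrt N$.
\end{description}
\end{lemma}
\begin{proof}
Enlarging $V$ can only decrease $\tau_V$, so we assume $\dim V=j$. Call stage $i$ \emph{slow} if its diameter is less than $Bs_i$. We show that, if (a) and (c) fail, slowness passes from each stage to the next, while the last stage is not slow.

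\medskip\noindent
{\bf Step 1: a comparison point for each stage.} Fix $i<\ell$. Let $\xi$ be the starting point of stage $i$, and put $\sigma:=s_i$ and $h:=\sigma/\sqrt N$. Since $\|\xi-x\|\le\wQ(s-\sigma)$, the triple $(\xi,\sigma,\wQ)$ is admissible. Let $y$ minimize $\Phi$ over the compact set
\[
 S:=\{z\in\Bl(\xi,\wQ\sigma)\ |\ \dist(z-\xi,V)\le2h\}.
\]
For $t=1,\ldots,N$, let $\xi_t$ be the starting point of the $t$th call of the stage. The triple $(\xi_t,h,Q)$ is admissible, because $\Bl(\xi_t,Qh)\subset\Bl(\xi,NQh)$. Let $p_t$ be the orthogonal projection of $\xi_t-y$ onto $V$, and let $V_t$ be a subspace of $V$ of dimension $j-1$ orthogonal to $p_t$. Put
\[
 X_t:=\mathbf 1_{\{\text{call }t\text{ succeeds}\}}+Q\,\tau_{V_t}(\text{call }t)/h\in[0,2Q^2].
\]
The subspace $V_t$ is determined before call $t$ begins. By \eqref{rank}, the conditional expectation of $X_t$ given the past is at least $1/2$. By the Azuma-Hoeffding inequality, the event
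\[
 E_i:=\Big\{\sum_{t=1}^NX_t\ge N/4\Big\}
\]
fails with probability at most $\exp(-N/(32Q^4))\le e^{-3Q^2}$. It cannot fail if $\mathcal G$ is deterministic. From now on, suppose that $E_0,\ldots,E_{\ell-1}$ hold and that (a) and (c) fail. We must prove (b).

\medskip\noindent
{\bf Step 2: a slow stage comes close to $y$.} Since (c) fails, the stages $i$ and $i+1$ have total transversal length less than $2h$. Their iterates therefore lie in $S$ and have values at least $\Phi(y)$. By Lemma \ref{lem-fejer}, inequality \eqref{fejer} holds with $z=y$ throughout both stages, with weights of sum at most $3\sigma^2$.

Suppose that stage $i$ is slow, and let $r$ be the least distance from its iterates to $y$. We claim that $r\le\sigma$. Assume that $r>\sigma$. All iterates of the stage are then within $(1+B)r$ of $y$. Summing \eqref{fejer} over the stage gives
\begin{equation}\label{sum-a}
 \sum_kh_k|\langle u^k,x^k-y\rangle|\le B\sigma(1+B)r+\tfrac32\sigma^2\le2B^2\sigma r.
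\end{equation}
Since $\xi_t,y\in S$, we have $\|p_t-(\xi_t-y)\|\le4h\le r/2$, and so $\|p_t\|\ge r/2$. An iterate $x^k$ of call $t$ lies within $Qh$ of $\xi_t$. Hence
\[
 \dist(u^k,V_t)\le\dist(u^k,V)+\frac{|\langle u^k,p_t\rangle|}{\|p_t\|}
 \le\dist(u^k,V)+\frac2r\big(|\langle u^k,x^k-y\rangle|+5Qh\big).
\]
Multiply by $h_k$ and sum over the stage, whose length is at most $NQh$. By \eqref{sum-a},
\begin{equation}\label{sum-tau}
 \sum_{t=1}^N\tau_{V_t}(\text{call }t)\le h+4B^2\sigma+10Q^2\sigma^2/r\le15B^2Q^2\sigma.
\end{equation}
Since (a) fails, each successful call has diameter at least $Ah$. By Lemma \ref{lem-var} and \eqref{const}, the number of such calls is at most
\[
 C_0\Big(\frac{3\sigma^2}{A^2h^2}+\Big(\frac{B\sigma}{Ah}\Big)^{3/2}\Big)=\frac N{16}+C_0(2n)^{3/2}N^{3/4}\le\frac N8.
\]
Together with \eqref{sum-tau}, this gives $\sum_tX_t\le N/8+15B^2Q^3\sqrt N<N/4$, contrary to $E_i$. The claim follows.

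\medskip\noindent
{\bf Step 3: slowness is inherited.} If stage $i$ is slow, one of its iterates lies within $\sigma$ of $y$. By \eqref{fejer}, all iterates of stage $i+1$ then lie within $\sqrt{\sigma^2+3\sigma^2}=2\sigma$ of $y$. That stage has diameter at most $8s_{i+1}$, so it is slow.

\medskip\noindent
{\bf Step 4: the last stage is not slow.} Stage $\ell$ has length at most $\wQ s2^{-\ell}\le\varepsilon/(8L)$. At its starting point the gradient has norm greater than $\varepsilon$; let $v$ be the normalized gradient there. By G1 and G3, throughout the stage $\|u^k-v\|\le2\delta+\frac14\le\frac12$, and so $\langle u^k,v\rangle\ge\frac12$. The diameter of the stage is thus at least half its length, which is at least $\sqrt Ns_\ell/(2Q)\ge Bs_\ell$.

By Steps 3 and 4, stage $0$ is not slow. This is (b).
\end{proof}

\subsection{Adaptive Stepsizes}\label{sec3.2}

In case (c) a direction away from $V$ has appeared, possibly at a very small scale. We exploit it by taking a long step at that moment. Let $1\le j\le n-1$, and let $\mathcal G$ be a deterministic block of size $Q$ and rank $j-1$.

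\medskip\noindent
{\bf Algorithm 1 (adaptive block at scale $s$).} Set $s':=s/(2n)$ and $U_0:=\{0\}$. For $m=0,1,\ldots,j$ do the following.
\begin{enumerate}
\item Run the cascade over $\mathcal G$ at scale $s'$. Interrupt it as soon as the current iterate $x$, possibly its starting point, satisfies $\dist(u(x),U_m)\ge1/(NQ)$.
\item At the current iterate $x$, put $v_m:=u(x)$ and $U_{m+1}:=U_m+\R v_m$. Take one step of length $s'$.
\end{enumerate}

\begin{lemma}\label{lem-det}
Algorithm 1 is a deterministic block of size $Q^+:=2n(nNQ)^n$ and rank $j$.
\end{lemma}
\begin{proof}
Its energy is at most $n(\frac43+1)s'^2\le s^2$. Its length lies between $s'$ and $n(\wQ+1)s'\le Q^+s$. Let $(x,s,Q^+)$ be admissible. The same length estimate shows that Lemma \ref{lem-key} applies to each of the $j+1$ cascades.

Suppose that the $m$th cascade is not interrupted. Then its stage $i$ has $\tau_{U_m}<\sqrt NQs_i/(NQ)=s_i/\sqrt N$ for every $i$. Hence (a) or (b) holds, and the call succeeds because $Bs'=As$.

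Otherwise $\dist(v_m,U_m)\ge1/(NQ)$ for all $m$. The singular values of the matrix $[v_0\ \cdots\ v_j]$ then have product at least $(NQ)^{-n}$, and each is at most $\sqrt n$. So the smallest is at least $(nNQ)^{-n}$. Given $V$ with $\dim V\le j$, choose a unit vector $w\in U_{j+1}\cap V^\perp$. The steps of length $s'$ alone give
\[
 \tau_V\ge s'\sum_{m=0}^j|\langle v_m,w\rangle|\ge s'(nNQ)^{-n}=s/Q^+.
\]
In both cases \eqref{rank} holds.
\end{proof}

\begin{theorem}\label{thm-adaptive}
For each $n$ there are $C,\delta_n>0$ such that the following holds under G1-G3 with $\delta\le\delta_n$.
\begin{description}
\item[(i)] Let $\Omega=\R^n$ and $\kappa=0$, and let $\Phi$ have a minimizer $x^*\in\Bl(x^0,R)$. A deterministic stepsize rule keeps the iterates in $\Bl(x^*,2R)$ and produces an $\varepsilon$-stationary iterate within
\[
 C\log^n(2+LR/\varepsilon)\quad\text{steps}.
\]
\item[(ii)] Let $[\Phi\le\Phi(x^0)]\subset\Bl(x^0,R)$ and $\Omega=\Bl(x^0,2R)$. A deterministic stepsize rule produces an $\varepsilon$-stationary iterate, without leaving $\Omega$ beforehand, within
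\[
 C(1+\kappa R)^n\log^n(2+LR/\varepsilon)\quad\text{steps}.
\]
\end{description}
The rules choose $h_k$ from $n,L,R,\kappa,\varepsilon$ and $u^0,\ldots,u^k$ only.
\end{theorem}
\begin{proof}
Start from the single step, with size $1$, and apply Lemma \ref{lem-det} for $j=1,\ldots,n-1$. This gives a block of rank $n-1$ whose size depends only on $n$, and in particular not on $\ell$. Let $\mathcal C$ be the cascade over this block, with its constant $\wQ$. Each application of Lemma \ref{lem-det}, and the final cascade, multiplies the number of steps by $O(\ell)$. So $\mathcal C$ has $O(\ell^n)$ steps. Put $\delta_n:=1/(32\wQ^2)$. For $V=\R^n$, case (c) of Lemma \ref{lem-key} is impossible, so every admissible run of $\mathcal C$ satisfies (a) or (b).

\medskip\noindent
{\bf(i)} Run $\mathcal C$ once, with $s:=R$ and $\ell:=\lceil\log_2(2+8\wQ LR/\varepsilon)\rceil$. This run is admissible. By \eqref{fejer} with $z=x^*$, all iterates lie in $\Bl(x^*,2R)$. Since $4R<Bs$, case (b) fails and (a) holds.

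\medskip\noindent
{\bf(ii)} Run $\mathcal C$ repeatedly, with
\[
 s:=\frac{R}{32\wQ^3(1+\kappa R)},\qquad\ell:=\lceil\log_2(2+LR/\varepsilon)\rceil.
\]
Let $\xi_t$ be the starting point of run $t=0,1,\ldots$, and put $z_0:=x^0$. Suppose that $\Phi(z_t)\le\Phi(x^0)$ and $\|\xi_t-z_t\|\le2s$. Then run $t$ is admissible. Suppose also that it contains no $\varepsilon$-stationary point, so that (b) holds.

Let $y$ minimize $\Phi$ over $\Bl(\xi_t,3s)$, and let $z_{t+1}$ be an iterate of run $t$ with the least value. If $\Phi(z_{t+1})\ge\Phi(y)$, then \eqref{fejer} confines the run to $\Bl(y,\sqrt{12}s)$, contrary to (b). Hence
\[
 \Phi(z_{t+1})<\Phi(y)\le\min_{\Bl(z_t,s)}\Phi.
\]
Summing \eqref{fejer} with $z=z_{t+1}$ from that iterate onwards gives $\|\xi_{t+1}-z_{t+1}\|\le2s$, so the argument can be repeated. The points $z_0,z_1,\ldots$ lie in $\Bl(x^0,R)$, and by the last display any two are more than $s$ apart. There are at most $(1+2R/s)^n$ such points, which bounds the number of runs.
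\end{proof}

\subsection{A Universal Schedule}\label{sec3.3}

The test in Algorithm 1 can be replaced by a random guess. Call a block \emph{oblivious} if its list of step lengths is drawn without reference to $\Phi$ or the iterates. Let $1\le j\le n-1$, and let $\mathcal G$ be an oblivious block of size $Q\ge\ell$ and rank $j-1$.

\medskip\noindent
{\bf Algorithm 2 (oblivious block at scale $s$).} Set $s':=s/(2n)$, and draw the list of step lengths of the cascade over $\mathcal G$ at scale $s'$. Then do one of the following.
\begin{enumerate}
\item With probability $3/4$, execute the whole list, followed by one step of length $s'$.
\item With probability $1/4$, choose a stage uniformly, and choose an index $k$ in that stage with probability proportional to $h_k$. Execute the steps before $k$, followed by one step of length $s'$.
\end{enumerate}

\begin{lemma}\label{lem-rand}
Algorithm 2 is an oblivious block of size $Q^+:=8n(\ell+1)NQ$ and rank $j$.
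\end{lemma}
\begin{proof}
The bounds on energy and length, and the admissibility of the cascade, follow as in Lemma \ref{lem-det}. Let (a), (b) and (c) refer to the run that the whole list would produce. The call succeeds with probability at least $\frac34\mathbb P(\text{(a) or (b)})$.

In the second branch, the last step uses the direction $u^k$ of that run. Given the list and the chosen stage, the mean of $\dist(u^k,V)$ is the transversal length of the stage divided by its length. In case (c) this ratio is at least $1/(NQ)$ for some stage. Hence
\[
 \mathbb E\,\tau_V\ge\frac{s'\,\mathbb P(\text{(c)})}{4(\ell+1)NQ}=\frac{s}{Q^+}\mathbb P(\text{(c)}).
\]
By Lemma \ref{lem-key}, the left side of \eqref{rank} is at least $\frac34(1-\ell e^{-3Q^2})\ge\frac34(1-e^{-2\ell})\ge\frac12$.
\end{proof}

\begin{theorem}\label{thm-universal}
There are constants $c_n>0$, $n\ge1$, and one random sequence $\{h_k\}$ of positive numbers with $\sum_kh_k^2\le4$, with the following property. Let $\Phi\!:\R^n\to\R$ be quasiconvex, with a locally Lipschitz gradient and at least one minimizer. For every $x^0$, the iterates
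\[
 x^{k+1}=x^k-h_k\frac{\nabla\Phi(x^k)}{\|\nabla\Phi(x^k)\|}
\]
almost surely satisfy $\min_{i\le k}\|\nabla\Phi(x^i)\|\le\exp(-k^{c_n})$ for all large $k$.
\end{theorem}
\begin{proof}
Given $n$ and $\ell$, put $Q_0:=\ell$ and $Q_j:=8n(\ell+1)C_1Q_{j-1}^7$. Starting from the single step, Lemma \ref{lem-rand} gives oblivious blocks of rank $j$ and size $Q_j$ for $j\le n-1$. By induction, the block of rank $j$ has at most $Q_j$ steps. Let $\mathcal C_{n,\ell}$ be the cascade over the block of rank $n-1$. Its number of steps and its constant $\wQ$ are both at most $Q_n$, which is a polynomial in $\ell$ for fixed $n$.

Let $\ell(n,m)$ be the largest $\ell\ge1$ with $Q_n\le m$, if there is one. For fixed $n$ there is $c>0$ with $\ell(n,m)\ge m^c$ for all large $m$. The schedule consists of epochs $m=1,2,\ldots$. In epoch $m$, for each $n\le m$ such that $\ell(n,m)$ exists, we run $\mathcal C_{n,\ell(n,m)}$ at scale $s:=m^{-8}$, and we do so $T:=m^{13}$ times in a row. Epoch $m$ has at most $m^{15}$ steps and energy at most $2m^{-2}$. The total energy is at most $4$.

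Now fix $n$, $\Phi$, $x^0$ and a minimizer $x^*$. By Lemma \ref{lem-fejer}, all iterates lie in $\Bl(x^*,D)$ with $D:=\|x^0-x^*\|+2$. Conditions G1-G3 hold on $\Omega:=\Bl(x^*,D+1)$ with $\kappa=\delta=0$ and some $L$. For large $m$, put $\ell:=\ell(n,m)$ and $\varepsilon:=8L2^{-\ell}$. Since $\wQ s\le1$, the $T$ runs of $\mathcal C_{n,\ell}$ in epoch $m$ are admissible. By Lemma \ref{lem-key} with $V=\R^n$, each of them satisfies (a) or (b), except with total probability at most $Te^{-2\ell}$. By Lemma \ref{lem-var}, the number of them that satisfy (b) is at most
\[
 C_0\Big(\frac{2Ts^2}{B^2s^2}+\Big(\frac{2D}{Bs}\Big)^{3/2}\Big)\le\frac T{24}+O(m^{12})<T.
\]
The failure probabilities are summable in $m$. So, almost surely, every sufficiently late epoch $m$ contains an iterate whose gradient has norm at most $8L2^{-m^c}$. Epoch $m$ ends within $m^{16}$ steps, and any $c_n\in(0,c/16)$ has the stated property.
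\end{proof}

\subsection{Rates under the KL Property}\label{sec3.4}

At a local minimizer $\overline x$, the KL property of exponent $\theta\in(0,1)$ means that $(\Phi(x)-\Phi(\overline x))^\theta\le c\|\nabla\Phi(x)\|$ near $\overline x$ for some $c>0$.

\begin{corollary}\label{cor-KL}
Let $d=\nabla\Phi$.
\begin{description}
\item[(i)] In the setting of Theorem \ref{thm-adaptive} (i) or (ii), suppose that every critical point in $\Omega$ is a local minimizer with the KL property of exponent $\theta\in(0,1)$. Then gradient descent comes within distance $\varepsilon$ of a local minimizer in $O(\log^n(1/\varepsilon))$ steps as $\varepsilon\to0$.
\item[(ii)] Let $\Phi$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\varrho:=L/\mu$. Then gradient descent reduces the gradient norm by a factor $\varepsilon\in(0,1)$ within $C\log^{n-1}(2\varrho)\log(2\varrho/\varepsilon)$ steps, where $C$ depends only on $n$.
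\end{description}
\end{corollary}
\begin{proof}
{\bf(i)} Let $x$ be near such a point $\overline x$. By the KL inequality, a gradient trajectory from $x$ has length at most $\frac{c}{1-\theta}(\Phi(x)-\Phi(\overline x))^{1-\theta}$ and tends to a point of value $\Phi(\overline x)$; see \cite{Kurdyka98}. That point is a local minimizer, at distance $O(\|\nabla\Phi(x)\|^{(1-\theta)/\theta})$ from $x$. By compactness, this estimate is uniform over the points with small gradient in the ball that contains the iterates. Apply Theorem \ref{thm-adaptive} with accuracy a small multiple of $\varepsilon^{\theta/(1-\theta)}$.

{\bf(ii)} At a point $x$, apply Theorem \ref{thm-adaptive} (i) with $R=\|\nabla\Phi(x)\|/\mu$ and accuracy $\|\nabla\Phi(x)\|/(2\varrho)$. This divides the gradient norm by $2\varrho$ in $O(\log^n(2\varrho))$ steps. Restart the rule at the iterate so found, and repeat.
\end{proof}

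\begin{remark}
{\bf(a)} Corollary \ref{cor-KL} (i) allows every order of growth and needs no second derivatives. It does not contain the theorem of \cite{DDJ24}, whose power of the logarithm is independent of $n$ and which does not assume G2.

\noindent
{\bf(b)} Smoothness enters only in Step 4 of Lemma \ref{lem-key}, but it cannot be dropped. For $\Phi(x)=|x_1|+\beta|x_2|$ with subgradients $(\pm1,\pm\beta)$, a step within a bounded set changes $x_2$ by $O(\beta)$.
\end{remark}

\section{A Matching Lower Bound}\label{sec4}

In this section $d=\nabla\Phi$. A \emph{deterministic stepsize rule} chooses $\alpha_k\in\R$ as an arbitrary function of the values and gradients of $\Phi$ at $x^0,\ldots,x^k$. It does not evaluate $\Phi$ at other trial points. The rules of Theorem \ref{thm-adaptive} are of this kind.

\begin{theorem}\label{thm-lower}
For each $n$ there are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0)$ and every deterministic stepsize rule, there is a strongly convex $C^\infty$ function $\Phi$ on $\R^n$, with a $1$-Lipschitz gradient and $[\Phi\le\Phi(0)]\subset\Bl(0,1)$, such that the iterates from $x^0=0$ satisfy
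\[
 \|\nabla\Phi(x^k)\|>\varepsilon\quad\text{whenever}\quad k<c\log^n(1/\varepsilon)\ \ \text{and}\ \ x^0,\ldots,x^k\in\Bl(0,\varepsilon^{-c}).
\]
\end{theorem}
\begin{proof}
We use a resisting oracle, as in \cite{NY83}. Each coordinate requires a bisection, and each substantial move of coordinate $i$ forces a new bisection in coordinate $i-1$.

\medskip\noindent
{\bf Step 1: parameters.} Fix a $C^\infty$ function $\chi\!:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. Fix $\eta\in(0,\frac18]$ with $\eta\sup_v|(v\chi(v))''|\le\frac14$. For small $\beta>0$, put
\[
 w_i:=\beta^{3(n-i)+1},\qquad t_i:=w_i/\beta,\qquad\lambda_n:=1,\qquad\lambda_i:=\lambda_{i+1}^3\beta^{-6n-4}\quad(i<n).
\]
Let $m$ be the largest integer with $(\eta/2)^m\ge\beta$, and put $K:=m^n$. For small $\beta$ we have $K<1/(2\beta)$. The function will be
\[
 \Phi(x):=\frac{F(y)}{2\lambda_1^2},\qquad y:=(\lambda_1x_1,\ldots,\lambda_nx_n),
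\]
where $F$ is $\frac12\|y\|^2$ plus terms added as the iterates appear. We call the images $y^0,\ldots,y^{K-1}$ of the iterates \emph{queries}. The construction stops early if an iterate leaves $\Bl(0,1/\beta)$.

\medskip\noindent
{\bf Step 2: the oracle.} The queries are organized in \emph{episodes} of levels $i=1,\ldots,n$. An episode consists of consecutive queries. It has an anchor $q$, which is its first query, and a state $(p,r)$, initially $(0,w_i)$. One episode of level $n$ is opened at $y^0$. When a query $y$ arrives, the open episodes, including any just opened, process it in order of decreasing level. An episode of level $i$ acts as follows.
\begin{enumerate}
\item Call $y$ a \emph{hit} if $|y_i-p|\le r$. If $y$ is hit number $m+1$, the episode is \emph{exhausted}. It is closed together with all open episodes of lower level, $y$ belongs to none of them, and the processing ends. At each earlier hit, choose $\zeta\in\{-1,1\}$ with $|y_i-p-\zeta\eta r|\ge\eta r$, and add to $F$ the term
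\begin{equation}\label{bump}
 z\mapsto-\zeta\eta r\,(z_i-p)\,\chi\Big(\frac{z_i-p}r\Big)\prod_{\nu>i}\chi\Big(\frac{z_\nu-q_\nu}{t_i}\Big).
\end{equation}
Then replace $(p,r)$ by $(p+\zeta\eta r,\eta r/2)$.
\item For $i>1$, call $y$ \emph{fresh} if $|y_i-y_i'|>2t_{i-1}$ for every earlier query $y'$ of the episode. If $y$ is fresh, open an episode of level $i-1$ with anchor $y$.
\end{enumerate}
The query is then answered with the current $F$. Note that $\beta w_i\le r\le w_i$ at all times.

\medskip\noindent
{\bf Step 3: consistency.} We prove by induction over the queries that every episode of level $i$ has the following property:
\begin{equation}\label{frozen}
 |y_\nu-q_\nu|\le t_i/2\quad\text{for all }\nu>i,
\end{equation}
whenever $y$ belongs to the episode or immediately follows one of its queries. Assume this up to the current query. In particular, no query is fresh at level $i+1$ while an episode of level $i$ is already open. So at most one episode of each level is open.

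Every query $y'$ that precedes an episode of level $i$ satisfies
\begin{equation}\label{separate}
 |y_\nu'-q_\nu|>2t_i\quad\text{for some }\nu>i.
\end{equation}
If $y'$ belongs to the parent episode of level $i+1$, this is the freshness of $q$. Otherwise it follows by downward induction on $i$ from \eqref{separate} and \eqref{frozen} for the parent, since $\frac32t_{i+1}>2t_i$. Hence the terms of different episodes of the same level have disjoint supports.

Immediately after a hit, all queries of the episode satisfy $|y_i-p|\ge2r$ for the updated state. After any query has been processed, they all satisfy $|y_i-p|>r$. Together with \eqref{separate}, this shows that each new term vanishes near all queries already answered. So the answers agree with the final $F$.

Within one episode, the sets $\{z_i\,|\,r/2\le|z_i-p|<r\}$ attached to the successive terms are disjoint, and the radii decrease geometrically. The terms of level $i$ therefore contribute at most $\frac14$ in absolute value to $\partial_i^2F$, and $O(w_i/t_i)=O(\beta)$ to every other second derivative. They contribute $O(w_i)$ to $\partial_iF$, $O(\beta w_i)$ to $\partial_\nu F$ for $\nu>i$, and nothing for $\nu<i$. For small $\beta$ it follows that, everywhere,
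\begin{equation}\label{hess}
 \tfrac12I\preceq\nabla^2F\preceq2I,\qquad\|\nabla F(y)-y\|=O(\beta).
\end{equation}
Thus $\Phi$ is strongly convex with a $1$-Lipschitz gradient. Since $\nabla F(0)=O(\beta)$ and all $\lambda_i\ge1$, we also have $[\Phi\le\Phi(0)]\subset\Bl(0,1)$.

Let the current query $y$ belong to an episode of level $i$. By \eqref{frozen}, the product in \eqref{bump} equals $1$ at $y$. Let $\phi(z_i)$ be $\frac12z_i^2$ plus the terms of this episode, with the product omitted. Then $\phi''\ge\frac34$. By induction over the hits, $\phi'(z_i)=z_i-p$ on $[p-r,p+r]$. Since $|y_i-p|>r$, and the lower levels contribute $O(\beta^4w_i)$, we get
\begin{equation}\label{grad-low}
 |\partial_iF(y)|\ge\tfrac34\beta w_i-O(\beta^4w_i)\ge\beta^{3n}.
\end{equation}
The next step $\Delta x$ is parallel to $(\lambda_\nu\partial_\nu F(y))_\nu$. If it stays in $\Bl(0,1/\beta)$, then $|\Delta x_i|\le2/\beta$. By \eqref{hess}, $|\partial_\nu F(y)|\le2\lambda_\nu/\beta$. So, for $\nu>i$,
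\[
 |\Delta y_\nu|=\frac{\lambda_\nu^2|\partial_\nu F(y)|}{\lambda_i|\partial_iF(y)|}|\Delta x_i|\le\frac{4\lambda_{i+1}^3}{\lambda_i\beta^{3n+2}}=4\beta^{3n+2}\le\frac{t_i}{2K}.
\]
Summing over the steps of the episode proves \eqref{frozen} for the next query.

\medskip\noindent
{\bf Step 4: counting.} We claim that an exhausted episode of level $i$ contains at least $m^i$ queries. For $i=1$ this holds because the episode contains $m$ hits.

Let $i>1$. Consider the queries of the episode together with the one that exhausts it, to which we apply the same definition of freshness. The first query is fresh. Between one hit and the next, the least value of $|y_i-p|$ over these queries falls from at least $2r$ to at most $r$, in at most $K$ queries. Some query therefore lowers it by at least $r/K>2\beta^2w_i=2t_{i-1}$, and that query is fresh. This gives at least $m+1$ fresh queries.

Each of the first $m$ fresh queries opens an episode of level $i-1$. By \eqref{frozen}, that episode is closed strictly before the next fresh query. The episodes above it are not closed at that time, so it is closed by exhaustion. The claim follows by induction on $i$.

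Consequently none of the $K$ queries exhausts the episode of level $n$. By \eqref{grad-low}, every iterate considered satisfies $\|\nabla\Phi(x^k)\|\ge\beta^{3n}/(2\lambda_1^2)>\beta^{b}$, for some $b$ depending only on $n$. Take $\beta:=\varepsilon^{1/b}$. For small $c$ and $\varepsilon$, we have $K\ge c\log^n(1/\varepsilon)$ and $\varepsilon^{-c}\le1/\beta$.
\end{proof}

\section{A Relaxed Proximal Gradient Method}\label{sec5}

Condition G3 lets us treat the nonsmooth problem of minimizing $F:=f+g$. Here $f\!:\R^n\to\R$ is convex with an $L_f$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and convex. Put $\gamma:=\delta_n/L_f$, and consider
\begin{equation}\label{RPG}
 x^{k+1}=x^k+\lambda_k\big(T(x^k)-x^k\big),\qquad T(x):={\rm prox}_{\gamma g}\big(x-\gamma\nabla\!f(x)\big).
\end{equation}
Each step costs one gradient of $f$ and one proximal mapping of $g$.

\begin{theorem}\label{thm-PG}
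Suppose that $F$ has a minimizer $x^*\in\Bl(x^0,R)$. There is a deterministic rule for the parameters $\lambda_k>0$ such that $F(T(x^k))-F(x^*)\le\varepsilon$ for some
\[
 k\le C\log^n(2+L_fR^2/\varepsilon),
\]
where $C$ depends only on $n$.
\end{theorem}
\begin{proof}
Let $\Phi$ be the Moreau envelope of $F$ with parameter $\gamma$, and put $P:={\rm prox}_{\gamma F}$. Then $\Phi$ is convex, $x^*$ minimizes it, and $\nabla\Phi(x)=(x-P(x))/\gamma$ is $(1/\gamma)$-Lipschitz. Iteration \eqref{RPG} is \eqref{iter} with $d(x):=(x-T(x))/\gamma$. The optimality condition for $P(x)$ reads $P(x)={\rm prox}_{\gamma g}(x-\gamma\nabla\!f(P(x)))$. Since ${\rm prox}_{\gamma g}$ is nonexpansive,
\[
 \|d(x)-\nabla\Phi(x)\|=\gamma^{-1}\|T(x)-P(x)\|\le L_f\|x-P(x)\|=\delta_n\|\nabla\Phi(x)\|.
\]
So G1-G3 hold on $\R^n$ with $\kappa=0$. Within the stated number of steps, Theorem \ref{thm-adaptive} (i) gives an iterate with $\|\nabla\Phi(x^k)\|\le\varepsilon/(4R)$ and $\|x^k-x^*\|\le2R$. Since $\gamma\le1/L_f$, the proximal gradient inequality \cite[Lemma 2.3]{BT09} gives $F(T(x^k))-F(x^*)\le\langle d(x^k),x^k-x^*\rangle\le\varepsilon$.
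\end{proof}

\section{Conclusions}

With deterministic stepsizes and bounded iterates, gradient descent on smooth convex functions in $\R^n$ has worst-case complexity $\Theta(\log^n(1/\varepsilon))$. In fixed dimension, the polynomial rates of the KL descent frameworks on these functions therefore come from the sufficient decrease condition, and are not forced by the gradient direction. A polylogarithmic bound is already achieved by one random sequence of step lengths. We have not determined the best exponent $c_n$ for such a sequence, or whether a deterministic sequence can do the same. We also leave open whether line searches or unbounded excursions lower the power $n$, and whether condition G2 can be removed for analytic functions.

\end{document}
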